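\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ltar}{L_{\mathrm{tar}}}
\newcommand{\Lsep}{L_{\mathrm{sep}}}
\newcommand{\res}[1]{\langle #1\rangle}

\title{The optimal identifiability horizon of exact finite-state $\eps$-machines}
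\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the shortest block length that identifies exact finite-state generator $\eps$-machines in terms of their structural radii. Consider two such machines with target synchronization radii at most $a$ and $b$, where $1\le a\le b$, and predictive separation radii at most $d\ge1$. Wieczy\'nski proved that they are isomorphic if their block laws of length $a+b+d+1$ agree. Our main result is that the optimal length, over all finite alphabets, is $\max\{a+b,\ b+d,\ 2a+d+1\}$ for $a<b$ and $2a+d$ for $a=b$. This is smaller than the earlier horizon for every choice of the parameters, and for $a<b$ the saving is $\min\{a+1,\ d+1,\ b-a\}$ symbols. The upper bound needs the separation radius of only one machine. Its proof obtains short common synchronizing words from the extreme points of a polytope of predictive distributions. Explicit pairs of machines with $O(a+b+d)$ states and symbols show that no further symbol can be saved. In particular, the optimal uniform horizon for synchronization radius at most $A$ and separation radius at most $D$ is $2A+D$.
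\end{abstract}

\section{Introduction}\label{sec:introduction}

A finite-state generator $\eps$-machine is a hidden Markov model (HMM) whose graph is strongly connected, whose next state is determined by the current state and the emitted symbol, and whose states predict pairwise different futures. The law of its stationary output determines it up to a renaming of states, and a finite marginal of that law is enough to tell two given machines apart. We ask exactly how long this marginal must be when every state can be reached with certainty by a short observed word and recognized from a short future. The answer is also a limit on inference. Below this length, even exact knowledge of all block probabilities cannot recover the machine.

\paragraph{Hidden Markov models and finite horizons.}
The identification of functions of finite Markov chains from finite-dimensional distributions goes back to Blackwell and Koopmans and to Gilbert \cite{BK,Gilbert}. By a theorem of Paz, presentations with $r$ and $s$ states that generate different processes disagree on a word of length at most $r+s-1$ \cite{Paz}. For parameters in general position, Huang, Ge, Kakade, and Dahleh obtain a horizon logarithmic in the number of states \cite{HGKD}. These bounds do not use synchronization.

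\paragraph{Computational mechanics and structural horizons.}
The $\eps$-machine was introduced as the minimal predictive presentation of a process \cite{CY,SC}. Travers and Crutchfield showed that its history and generator definitions agree in the finite-state case \cite{TCequiv}, and they studied exact machines, in which some finite word reveals the state \cite{TCexact}.

Wieczy\'nski \cite{W1} measured an exact machine by two numbers. The target synchronization radius is the word length needed to synchronize to any prescribed state. The predictive separation radius is the word length needed to distinguish any two states. For synchronization radii $a,b$ and separation radii at most $d$, he proved that the block law of length $a+b+d+1$ decides isomorphism \cite[Theorem~5.2 and Corollary~5.3]{W1}. This gives the uniform horizon $2A+D+1$ for radii bounded by $A$ and $D$. His later work proves stable reconstruction at the same block length and also treats nonexact machines \cite{W2}. The available lower bound comes from binary context machines, and it shows that $A+1$ symbols are necessary when $D=1$ \cite[Proposition~6.2]{W1}. Thus a factor of about two remained between the bounds even for $D=1$.

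\paragraph{Conformance testing and residual automata.}
The pattern of reaching a state, taking one step, and identifying the successor is that of Chow's W-method \cite{Chow}. It underlies the proof in \cite{W1} and the last step of ours. A second relevant idea comes from residual automata, whose canonical forms are built from the residuals that cannot be decomposed into other residuals. This was developed by Denis, Lemay, and Terlutte for regular languages \cite{DLT} and extended to stochastic languages in \cite{ELDD,DE}. The extreme predictive distributions used below are finite-horizon analogues of these prime residuals.

\paragraph{Current contribution and relation to prior work.}
For $1\le a\le b$ and $d\ge1$, put
\begin{equation}\label{eq:formula}
 n_*(a,b,d)=
 \begin{cases}
  \max\{a+b,\ b+d,\ 2a+d+1\},& a<b,\\
  2a+d,& a=b.
 \end{cases}
\end{equation}
We prove that $n_*(a,b,d)$ symbols suffice over every finite alphabet and that one symbol fewer fails over some finite alphabet. The gain over $a+b+d+1$ is unbounded. For example, at $(a,b,d)=(k,2k+1,k)$ the horizon falls from $4k+2$ to $3k+1$. For $a=b$ the gain is one symbol, and the main new information is the lower bound, which closes the gap described above.

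The upper bound starts from the simultaneous synchronization lemma of \cite[Lemma~5.1]{W1}. That lemma concatenates a synchronizing word of each machine and so produces common synchronizing words of length $a+b$. We show that the truncated predictive distributions of the two machines have the same convex hull, and that a short word synchronizing the first machine to an extreme point also synchronizes the second. This reduces the length of the common words to $2a$.

The lower bounds must keep a difference invisible to long windows, although every state has a short synchronizing word and is visible in a short future. As in \cite[Proposition~6.2]{W1}, the differences cancel when old symbols are averaged out. The additional mechanism is that a word which synchronizes one machine leaves the other in a mixture of states that imitates the target. The three terms of \eqref{eq:formula} require three constructions.

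Sections~\ref{sec:setting} and~\ref{sec:synchronization} recall the setting and define the optimal horizon. Section~\ref{sec:main} states the main theorem and proves the upper bound. Section~\ref{sec:lower} constructs the matching pairs.

\section{Generators and observable summaries}\label{sec:setting}

We follow the notation of \cite{W1}. Let $\X$ be a finite alphabet and $\X^*$ the set of finite words over it.

\begin{definition}[Finite-state generator $\eps$-machine]
A \emph{generator} $G$ consists of a nonempty finite set $\Sset$ of states, an emission distribution $e_\sigma$ on $\X$ for each state, and a successor $\delta(\sigma,x)\in\Sset$ for each pair with $e_\sigma(x)>0$. From $\sigma$ it emits $x$ with probability $e_\sigma(x)$ and moves to $\delta(\sigma,x)$. The \emph{morph} $p_\sigma$ assigns to each word the probability that the output from $\sigma$ begins with that word. We require the transition graph to be strongly connected and the morphs to be pairwise distinct.
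\end{definition}

A word $w$ is \emph{admissible} from $\sigma$ if $p_\sigma(w)>0$, and then $\delta(\sigma,w)$ denotes the state reached. The state chain $(S_t)$ has a unique stationary distribution $\pi$, which is strictly positive \cite{Norris}. We let $X_t$ label the transition from $S_{t-1}$ to $S_t$. The stationary output $(X_t)_{t\in\mathbb Z}$ is ergodic, and its law $P$ is given by
\[
 P(w)=\sum_{\sigma\in\Sset}\pi(\sigma)p_\sigma(w).
\]
For $P(u)>0$ we write $P(v\mid u)=P(uv)/P(u)$.

When two generators are compared, they share an alphabet and are denoted by $G_P$ and $G_Q$. Their laws are $P$ and $Q$, and their morphs are $p_\sigma$ and $q_\tau$. We write $G_P\cong G_Q$ if some bijection of states preserves emissions and successors. Such a bijection also preserves the stationary distribution, so $G_P\cong G_Q$ implies $P=Q$.

The \emph{block law} $P_n$ is the restriction of $P$ to $\X^n$. It determines all shorter block laws. For $L,R\ge1$, the \emph{labeled conditional table} $C_{L,R}(P)$ lists the words $u$ with $1\le|u|\le L$ and $P(u)>0$, together with the values $P(v\mid u)$ for $|v|\le R$. For stationary ergodic processes, \cite[Proposition~4.2]{W1} states that
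\begin{equation}\label{eq:table}
 C_{L,R}(P)=C_{L,R}(Q)\quad\Longleftrightarrow\quad P_{L+R}=Q_{L+R}.
\end{equation}
It is therefore enough to study block laws.

\section{Synchronization, separation, and the optimal horizon}\label{sec:synchronization}

For a word $u$ with $P(u)>0$, let
\[
 E_P(u)=\{\delta(\sigma,u):p_\sigma(u)>0\}
\]
be the set of its possible end states. Conditioning on the end state gives
\begin{equation}\label{eq:mixture}
 P(\,\cdot\mid u)=\sum_{\sigma\in E_P(u)}c_\sigma p_\sigma,
 \qquad c_\sigma>0,\quad \sum_\sigma c_\sigma=1.
\end{equation}
The word $u$ \emph{synchronizes} to $\sigma$ if $E_P(u)=\{\sigma\}$. In that case $P(\,\cdot\mid u)=p_\sigma$. Moreover, every positive-probability word $zu$ then synchronizes to $\sigma$, and every positive-probability word $uv$ synchronizes to $\delta(\sigma,v)$. A generator with a synchronizing word is \emph{exact}. By strong connectivity, it then has one for each state.

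\begin{definition}[Structural radii \cite{W1}]
For an exact generator $G$, the \emph{target synchronization radius} $\Ltar(G)$ is the least $\ell\ge0$ such that each state has a synchronizing word of length at most $\ell$. The \emph{predictive separation radius} $\Lsep(G)$ is the least $\ell\ge0$ such that the morphs of any two distinct states differ on a word of length at most $\ell$.
\end{definition}

\begin{definition}[Optimal horizon]\label{def:optimal}
Let $1\le a\le b$ and $d\ge1$. An \emph{$(a,b,d)$-pair} consists of two exact generators over a common finite alphabet with
\[
 \Ltar(G_P)\le a,\qquad \Ltar(G_Q)\le b,\qquad \max\{\Lsep(G_P),\Lsep(G_Q)\}\le d.
\]
The \emph{optimal horizon} $N(a,b,d)$ is the least $n$ such that $P_n=Q_n$ implies $G_P\cong G_Q$ for every $(a,b,d)$-pair.
\end{definition}

The function $N$ is nondecreasing in each argument. The omitted case $a=0$ is elementary. There $G_P$ has one state, and $P_{b+1}=Q_{b+1}$ forces every state of $G_Q$ to have the emission distribution of that state. Hence $G_Q$ has one state as well, and the generators are isomorphic.

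\section{The optimal structural horizon}\label{sec:main}

The first lemma reduces isomorphism to a matching of truncated morphs. It is a one-sided version of the successor argument in \cite[Theorem~5.2]{W1}. The matching is not assumed to be bijective, and only $G_Q$ needs a bound on its separation radius.

\begin{lemma}[One-sided matching]\label{lem:matching}
Let $\Lsep(G_Q)\le d$. Suppose that a map $f:\Sset_P\to\Sset_Q$ satisfies $p_\sigma(v)=q_{f(\sigma)}(v)$ for all $\sigma$ and all $|v|\le d+1$. Then $f$ is an isomorphism.

In particular, suppose that for each $\sigma\in\Sset_P$ some word of length at most $c$ synchronizes $G_P$ to $\sigma$ and also synchronizes $G_Q$. Then $P_{c+d+1}=Q_{c+d+1}$ implies $G_P\cong G_Q$.
\end{lemma}

\begin{proof}
Words of length one show that $f$ preserves emissions. If $x$ is admissible from $\sigma$ and $|v|\le d$, then
\[
 q_{\delta_Q(f(\sigma),x)}(v)
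 =\frac{q_{f(\sigma)}(xv)}{q_{f(\sigma)}(x)}
 =\frac{p_\sigma(xv)}{p_\sigma(x)}
 =p_{\delta_P(\sigma,x)}(v)
 =q_{f(\delta_P(\sigma,x))}(v).
\]
Separation in $G_Q$ gives $\delta_Q(f(\sigma),x)=f(\delta_P(\sigma,x))$. The image of $f$ is thus closed under transitions, and strong connectivity makes $f$ surjective. Induction on word length gives $p_\sigma=q_{f(\sigma)}$ on all words. Since the morphs of $G_P$ are distinct, $f$ is injective.

For the second statement, let $w$ be the given word for $\sigma$, and let $f(\sigma)$ be its end state in $G_Q$. Then $p_\sigma(v)=P(v\mid w)=Q(v\mid w)=q_{f(\sigma)}(v)$ for $|v|\le d+1$.
\end{proof}

The next proposition uses the concatenated words of \cite[Lemma~5.1]{W1} to show that the shorter, unconcatenated words already synchronize both generators.

\begin{proposition}[Transfer of synchronizing words]\label{prop:transfer}
Let $\Ltar(G_P)\le a$ and $\Ltar(G_Q)\le b$, where $a,b\ge1$ are in either order. If $P_n=Q_n$ for some
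\[
 n\ge a+b+\min\{\Lsep(G_P),\Lsep(G_Q)\},
\]
then $G_P\cong G_Q$.
\end{proposition}

\begin{proof}
By symmetry, assume that the minimum is $d=\Lsep(G_Q)$. Let $u$ synchronize $G_P$ to $\sigma$, with $|u|\le a$. Then $Q(u)=P(u)>0$. Take any state $\tau$ of $G_Q$ from which $u$ is admissible, and a word $z$ with $|z|\le b$ that synchronizes $G_Q$ to $\tau$. We have $P(zu)=Q(zu)>0$. The word $zu$ synchronizes $G_P$ to $\sigma$ and $G_Q$ to $\delta_Q(\tau,u)$, so
\[
 q_{\delta_Q(\tau,u)}(v)=p_\sigma(v),\qquad |v|\le d.
\]
The right-hand side does not depend on $\tau$. By separation, $E_Q(u)$ is a single state. Lemma~\ref{lem:matching} applies with $c=a$, because $b\ge1$ gives $n\ge a+d+1$.
\end{proof}

When $b$ is larger than $a$, convexity allows us to avoid prefixing by the long synchronizing words of $G_Q$.

\begin{lemma}[Synchronization through an extreme morph]\label{lem:extreme}
Let $\Ltar(G_P)\le a$, $\Ltar(G_Q)\le b$, and $\Lsep(G_Q)\le d$, where $a\le b$. Suppose that $P_n=Q_n$ for some $n\ge b+\max\{a,d\}$. Then, for each $\sigma\in\Sset_P$, some word of length at most $2a$ synchronizes $G_P$ to $\sigma$ and also synchronizes $G_Q$.
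\end{lemma}

\begin{proof}
Put $R=n-b$. Let $\bar p_\rho$ and $\bar q_\tau$ be the restrictions of the morphs to words of length at most $R$. For each $\rho\in\Sset_P$, fix a word $u_\rho$ of length at most $a$ that synchronizes $G_P$ to $\rho$. Since $|u_\rho|+R\le n$, equation \eqref{eq:mixture} for $Q$ gives
\begin{equation}\label{eq:hull}
 \bar p_\rho=\sum_{\tau\in E_Q(u_\rho)}c_\tau\bar q_\tau,
 \qquad c_\tau>0,\quad\sum_\tau c_\tau=1.
\end{equation}
Since $b+R=n$, the same argument expresses each $\bar q_\tau$ as a convex combination of the vectors $\bar p_\rho$. The two families therefore have the same convex hull $\mathcal K$.

Fix $\sigma$. Because $|u_\sigma|\le a\le R$, evaluation at $u_\sigma$ is a coordinate function on $\mathcal K$. It is positive at some point of $\mathcal K$, since $P(u_\sigma)>0$. Hence it is positive at an extreme point, and every extreme point has the form $\bar p_\rho$. For this $\rho$, extremality forces all vectors $\bar q_\tau$ in \eqref{eq:hull} to equal $\bar p_\rho$. As $R\ge d$, the set $E_Q(u_\rho)$ is a single state.

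The word $w=u_\rho u_\sigma$ has length at most $2a\le n$, and
\[
 Q(w)=P(w)=P(u_\rho)\,p_\rho(u_\sigma)>0.
\]
Its prefix $u_\rho$ synchronizes $G_Q$, and its suffix $u_\sigma$ synchronizes $G_P$ to $\sigma$. Thus $w$ has both required properties.
\end{proof}

\begin{theorem}[Optimal structural horizon]\label{thm:main}
Let $1\le a\le b$ and $d\ge1$, and let $n_*=n_*(a,b,d)$ be given by \eqref{eq:formula}.
\begin{enumerate}
 \item If $\Ltar(G_P)\le a$, $\Ltar(G_Q)\le b$, $\Lsep(G_Q)\le d$, and $P_{n_*}=Q_{n_*}$, then $G_P\cong G_Q$.
 \item There is a nonisomorphic $(a,b,d)$-pair with $P_{n_*-1}=Q_{n_*-1}$. It can be chosen with $O(a+b+d)$ states and symbols.
\end{enumerate}
Consequently, $N(a,b,d)=n_*(a,b,d)$.
\end{theorem}

\begin{proof}[Proof of part 1]
For $a=b$, apply Proposition~\ref{prop:transfer}. For $a<b$, we have $n_*\ge b+\max\{a,d\}$, so Lemma~\ref{lem:extreme} provides common synchronizing words of length at most $2a$. Since $n_*\ge2a+d+1$, Lemma~\ref{lem:matching} applies with $c=2a$.
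\end{proof}

Part 2 is proved in Section~\ref{sec:lower}. The theorem has the following two consequences.

\begin{corollary}[Optimal conditional tables]
Let $L,R\ge1$. The equality $C_{L,R}(P)=C_{L,R}(Q)$ implies isomorphism for all $(a,b,d)$-pairs if and only if $L+R\ge n_*(a,b,d)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with \eqref{eq:table}.
\end{proof}

\begin{corollary}[Optimal uniform identifiability]
Let $A,D\ge1$. Over every finite alphabet, the block law of length $2A+D$ identifies a generator among the exact generators with $\Ltar\le A$ and $\Lsep\le D$. Over some alphabet of size $O(A+D)$, no shorter block law does so.
\end{corollary}

\begin{proof}
Take $a=b=A$ and $d=D$.
\end{proof}

\begin{remark}[Positive emissions]\label{rem:positive}
If all emission probabilities of $G_P$ are positive, any extreme point can be used in the proof of Lemma~\ref{lem:extreme}, because $p_\rho(u_\sigma)>0$ holds automatically. The horizon $\max\{b+d,\ 2a+d+1\}$ then suffices. Thus the term $a+b$ in \eqref{eq:formula} is caused by forbidden transitions.
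\end{remark}

\section{Extremal pairs of machines}\label{sec:lower}

All our examples return repeatedly to one distinguished state, which reduces the comparison of stationary laws to a comparison of excursions.

Call a generator \emph{rooted}, with root $o$ and \emph{terminal} symbols $\T\subseteq\X$, if a transition enters $o$ exactly when its symbol lies in $\T$. A nonempty word is \emph{unbroken} if none of its symbols, except possibly the last, is terminal. For an unbroken word $w$ and $k\ge0$, put
\[
 W_P(k,w)=\sum_{u\in(\X\setminus\T)^k}p_o(uw).
\]

\begin{lemma}[Excursion windows]\label{lem:windows}
Let $G_P$ and $G_Q$ be rooted with the same terminal symbols, and let $n\ge1$. If $W_P(k,w)=W_Q(k,w)$ for all $k\ge0$ and all unbroken $w$ with $|w|\le n$, then $P_n=Q_n$. If $p_o\ne q_o$, then $P\ne Q$.
\end{lemma}

\begin{proof}
The stationary chain almost surely has a last visit to $o$ at or before time zero. Decomposing according to its time gives
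\[
 P(w)=\pi_P(o)\sum_{k\ge0}W_P(k,w)
\]
for unbroken $w$, and likewise for $Q$. Summing over all single symbols $w$ shows that $\pi_P(o)=\pi_Q(o)$. Hence $P$ and $Q$ agree on unbroken words of length at most $n$. Cut an arbitrary word $w\in\X^n$ after each terminal symbol into unbroken words $w_0,\dots,w_l$. Then $P(w)=P(w_0)\prod_{i=1}^lW_P(0,w_i)$, which proves the first claim. The second holds because $p_o=P(\,\cdot\mid x)$ for any terminal symbol $x$ of positive probability.
\end{proof}

States will carry \emph{tags} in $\mathbb R^4$, with shorter vectors padded by zeros. For each pair of machines, choose a linear functional that is injective on the finitely many tags in use and maps them into $(-1,1)$. We call its value the \emph{bias} of a state. Distinct tags have distinct biases, and every linear relation between tags also holds between biases.

\subsection{Pairs with a common skeleton}

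In the first constructions, the two generators follow the same random walk and differ only in the bias of a coin tossed when the walk stops.

\begin{definition}[Tagged automata]
A \emph{skeleton} is a finite directed multigraph with a root $o$ such that no edge enters $o$, every vertex is reachable from $o$, and every vertex has an outgoing edge. A \emph{marked edge} is an edge together with a mark $z\in\{0,\dots,5\}$.

A \emph{tagged automaton} has a nonempty finite set of states over each vertex, with a single state over $o$. States over the same vertex have distinct tags. Each marked edge acts as a map from the states over its source to the states over its target. A marked path \emph{resets} to a state if its composite map is constant with that value. The automaton has \emph{radius at most $a$} if, for each state other than the root, some path of between $1$ and $a$ marked edges resets to it.

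Let $\A_P$ and $\A_Q$ be tagged automata on one skeleton. For a marked path $\gamma$ from $o$, let $\Delta(\gamma)$ be the tag reached in $\A_P$ minus the tag reached in $\A_Q$. The automata are \emph{$m$-balanced} if, for every fixed path from $o$ with $k\ge0$ edges and independent uniform marks $z_1,\dots,z_k$,
\[
 \mathbb E\bigl[\Delta(\gamma)\mid z_s,\ s>k-m\bigr]=0.
\]
\end{definition}

\begin{lemma}[From tagged automata to generators]\label{lem:realize}
Let $\A_P$ and $\A_Q$ be $m$-balanced, with radii at most $a$ and $b$, where $1\le a\le b$. If $\Delta$ is not identically zero, then $N(a,b,d)\ge m+d+1$ for every $d\ge1$.
\end{lemma}

\begin{proof}
\emph{Construction.}
Add to each automaton a delay state $[j,t]$ for every $1\le j<d$ and every bias $t$ occurring in either automaton. The alphabet consists of the marked edges, symbols $c_1,\dots,c_{d-1}$, terminal symbols $+$ and $-$, and one private symbol for each delay state.

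A state over a vertex chooses uniformly among the outgoing edges, the option to stop, and, at the root only, the private symbols. A chosen edge is emitted with a uniform mark and acts as in the automaton. A private symbol is emitted and leads to its delay state. If a state of bias $t$ stops, it emits $c_1\cdots c_{d-1}$ while passing through $[1,t],\dots,[d-1,t]$. The next symbol is $\pm$ with probability $(1\pm t)/2$ and leads to the root. For $d=1$, the sign is emitted immediately.

\emph{Radii.}
The symbol $+$ synchronizes to the root, private symbols synchronize to the delay states, and resetting paths synchronize to the remaining states. All states are reachable from the root and can return to it. Two states over the same vertex are separated by $c_1\cdots c_{d-1}+$. Two delay states with the same index $j$ are separated by $c_{j+1}\cdots c_{d-1}+$. Any other two states have different sets of admissible symbols. We therefore obtain a rooted $(a,b,d)$-pair.

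\emph{Block laws.}
The root morphs can differ on an unbroken word only if it has the form $\gamma c_1\cdots c_{d-1}\pm$, where $\gamma$ is a marked path from $o$. The probability of this word is $C(1\pm t)$, where $t$ is the bias reached by $\gamma$. The factor $C>0$ depends only on the unmarked path and is the same in both generators. A suffix $w$ of length at most $m+d$ contains at most $m$ marked edges. Thus the sums defining $W_P(k,w)$ and $W_Q(k,w)$ run over all values of the marks preceding the last $m$. Balance makes the two sums equal, and Lemma~\ref{lem:windows} gives $P_{m+d}=Q_{m+d}$. A path with $\Delta(\gamma)\ne0$ gives $p_o\ne q_o$, so $P\ne Q$.
\end{proof}

In the examples that follow, each state over a vertex is a tuple of integers and is its own tag. The root has tag zero.

\begin{proposition}[Remembering the first mark]\label{prop:memory}
For every $d\ge1$, we have $N(1,1,d)\ge d+2$, and $N(1,b,d)\ge b+d$ for $b\ge2$.
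\end{proposition}

\begin{proof}
For the first bound, take vertices $o,U,V$, with states $\pm1$ over $U$ and $-1,0,1$ over $V$. An edge $o\to U$ with mark $z$ leads to $(-1)^z$. Three edges $o\to V$ lead to the three states over $V$, and a loop at $V$ acts as the identity. An edge $U\to V$ sends both states to $0$ in $\A_P$ and preserves their values in $\A_Q$. Both radii are one. On paths through $U\to V$ we have $\Delta=-(-1)^{z_1}$, and on other paths $\Delta=0$. The automata are therefore $1$-balanced, and Lemma~\ref{lem:realize} applies.

For the second bound, take a path $o\to U_1\to\dots\to U_{b-1}$ and add a \emph{jump} edge from $U_{b-1}$ to each $U_j$. Over each $U_j$, the states of $\A_P$ are $(\xi,0)$ and those of $\A_Q$ are $(\xi,\theta)$, where $\xi=\pm1$ and $\theta\in\{-1,0,1\}$. The first edge, with mark $z$, leads to $((-1)^z,0)$. The other path edges preserve both coordinates. A jump with mark $z$ leads to $((-1)^z,0)$ in $\A_P$. In $\A_Q$, it sends $(\xi,\theta)$ to $((-1)^z,\xi)$ if $\theta=0$ and to $((-1)^z,\theta)$ otherwise.

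A single jump resets $\A_P$ to any prescribed state other than the root. Every state of $\A_Q$ is reached from $o$ within $b$ edges, and every path from $o$ resets. Finally, $\Delta=0$ on paths with fewer than $b$ edges, and $\Delta=(0,-(-1)^{z_1})$ on all other paths. Lemma~\ref{lem:realize} applies with $m=b-1$.
\end{proof}

The next construction has two tracks. The end of the first track resets $\A_P$ while $\A_Q$ retains old information, and on the second track the roles are reversed. When $b=a+1$, one vertex of the first track is too far from the root to be reset directly in $\A_P$ and needs additional edges.

\begin{proposition}[Equal and adjacent synchronization radii]\label{prop:tracks}
If $a\ge1$, $b\in\{a,a+1\}$, and $d\ge1$, then $N(a,b,d)\ge a+b+d$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:memory}, we may assume $b\ge2$. Put $K=a+b$, and let $\res{k}\in\{-1,0,1\}$ denote the residue of an integer $k$ modulo three. We construct $(K-1)$-balanced automata of radii at most $a$ and $b$.

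\emph{States.}
The skeleton contains two tracks
\[
 o\to U_1\to\dots\to U_{K-1},\qquad o\to V_1\to\dots\to V_{K-1}.
\]
Call $U_j$ \emph{late} if $j>b$, and call $V_j$ \emph{late} if $j>a$. Over a late vertex, $\A_Q$ has all states $(\xi,r,\alpha,\theta)$ with
\[
 \xi\in\{0,1,2,3\},\qquad r,\alpha\in\{-1,0,1\},\qquad\theta\in\{0,\pm2,\pm3\},
\]
and $\A_P$ has those with $\theta\ne0$ or $\alpha=0$. Over the other nonroot vertices, both automata have the states $(\xi,0,0,0)$. Here $\xi\in\{0,1\}$ over $U_1,V_1,\dots,V_a$, and $\xi\in\{0,1,2,3\}$ over $U_2,\dots,U_b$.

\emph{Transitions.}
A track edge with mark $z$ preserves all coordinates, with three exceptions.
\begin{itemize}
 \item An edge leaving $o$ sets $\xi=z\bmod2$.
 \item The edge $U_1\to U_2$ replaces $\xi$ by $z$ if $z\in\{0,3\}$. Otherwise it replaces $\xi$ by the element of $\{1,2\}$ congruent to $(-1)^\xi z$ modulo three.
 \item An edge leaving $U_b$ or $V_b$ sets $r=\res z$.
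\end{itemize}
The remaining edges are \emph{jumps} of four types. The table gives the image of $(\xi,r,\alpha,\theta)$. The general rule is used in $\A_Q$, and in $\A_P$ when $\theta\ne0$.
\[
\begin{array}{llll}
\toprule
\text{Type}&\text{Edge}&\text{General rule}&\text{Rule in $\A_P$ when $\theta=0$}\\
\midrule
\mathrm{J1}&U_{K-1}\to v&(\xi',\res{r'+r},\res{\alpha+\xi},\theta)&(\xi',\res{r'+r},0,0)\\
\mathrm{J2}&U_{K-1}\to U_b&(i+\res{\alpha+\xi},0,0,0)&(i,0,0,0)\\
\mathrm{J3}&V_{K-1}\to v&(\xi',\res{r'+r},\res{\alpha'+r},\theta^+)&(\xi',\res{r'+r},\res{\alpha'+r},2(-1)^\xi)\\
\mathrm{J4}&U_{K-1}\to v&(\xi',\res{r'+r},\res{\alpha'+r},\theta')&\text{general rule}\\
\bottomrule
\end{array}
\]
Here $\theta^+=\theta$ if $\alpha=0$, and $\theta^+=3(-1)^\xi$ otherwise. There is one edge for every choice of the parameters occurring in its row: a late vertex $v$, $\xi'\in\{0,1,2,3\}$, $r',\alpha'\in\{-1,0,1\}$, $\theta'\in\{\pm2,\pm3\}$, and $i\in\{1,2\}$. Type J2 is present only when $b=a+1$. If $a=1$, the jumps themselves leave $U_b$ and $V_b$. In that case they first set $r=\res z$ and then apply the table. All these maps respect the stated state sets.

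\emph{Radii.}
The track path from $U_b$ to $U_{K-1}$ followed by a jump has $a$ edges. Give them all mark zero. With J4, this path resets either automaton to any prescribed state with $\theta\ne0$. With J1, it resets $\A_P$ to any prescribed state with $\theta=0$ over a late vertex. The track path from $V_a$ to $V_{K-1}$ followed by J3 has $b$ edges. With zero marks, it resets $\A_Q$ to any prescribed state with $\theta=0$ over a late vertex.

Every state over a vertex that is not late is reached along a track from $o$. This takes at most $b$ edges, and at most $a$ edges unless $b=a+1$ and the vertex is $U_b$. In that remaining case, the path of $a$ edges from $U_b$ ending with J2 resets $\A_P$ to $\xi=1$ or $\xi=2$. The path of $a$ edges from $U_1$ to $U_b$, with first mark $0$ or $3$, resets it to $\xi=0$ or $\xi=3$. The radii are thus at most $a$ and $b$.

\emph{Joint evolution.}
Fix an unmarked path from $o$ and give it independent uniform marks. Time $k$ refers to the moment just after the $k$th edge, and \emph{constant} means determined by the unmarked path. Before the first jump the two states coincide.

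Call a jump \emph{principal} if it is the first jump, or the first one after a jump of type J2. Consider a principal jump at time $k_0$. Just before it, both states have $\alpha=\theta=0$. With $\xi$ denoting the first coordinate in $\A_Q$ at that moment, put
\[
 Y=\begin{cases}
 \res\xi\in\{-1,0,1\},&\text{if the jump leaves }U_{K-1},\\
 (-1)^\xi\in\{-1,1\},&\text{if the jump leaves }V_{K-1}.
 \end{cases}
\]
The second case is possible only at the first jump. Call the marks $z_s$ with $s>k_0-a$ \emph{fresh}. A \emph{phase at time $k$} is a variable $\res{z_s+c}$ with constants $c$ and $s$ satisfying $k_0-a<s\le k-a+1$.

We describe the states from time $k_0$ until just before the next principal jump. The coordinate $r$ is the same in both automata and depends only on fresh marks. The value of $r$ used by a jump at time $k$ is a phase at time $k$. Indeed, either it was set to $\res{z_{k-a+1}}$ on leaving $U_b$ or $V_b$, or it is a constant shift of the value used by the preceding jump.

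We claim that the pair of states has one of the following forms, where $\xi,c,i,s$ are constants.
\[
\begin{array}{llll}
\toprule
&\text{State of }\A_P&\text{State of }\A_Q&\text{Conditions}\\
\midrule
\text{(i)}&(\xi,r,0,0)&(\xi,r,\res{Y+c},0)&Y\text{ is three-valued}\\
\text{(ii)}&(\xi,r,\alpha,\theta_P)&(\xi,r,\alpha,\theta_Q)&\alpha\text{ is a phase},\ \theta_P\ne0\\
\text{(iii)}&(i,r,0,0)&(i+\res{Y+c},r,0,0)&Y\text{ is three-valued}\\
\text{(iv)}&(i+\res{z_s+c},r,0,0)&(i+\res{z_s+c},r,0,0)&s\le k_1-a\\
\bottomrule
\end{array}
\]
Forms (iii) and (iv) occur exactly after a jump of type J2, whose time is denoted by $k_1$. In form (ii), we also claim that $\theta_P-\theta_Q$ is a function of $Y$ and the fresh marks whose average over the values of $Y$ is zero for each choice of the fresh marks.

The principal jump produces (i) if it is J1 and (iii) if it is J2. If it is J3, it produces (ii) with $\theta_P-\theta_Q=2Y$. Every J4 produces (ii) with $\theta_P=\theta_Q$. The track edges that follow a jump change only $r$, so they preserve each form.

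From (i), J1 leads to (i), J2 leads to (iii), and J3 leads to (ii) with
\[
 \theta_P-\theta_Q=(-1)^\xi\bigl(2-3\cdot\one\{\res{Y+c}\ne0\}\bigr),
\]
which has average zero over the three values of $Y$. From (ii), both automata use the general rule. Then J1 shifts $\alpha$ by a constant and preserves $\theta_P$ and $\theta_Q$. The jump J3 multiplies $\theta_P-\theta_Q$ by $\one\{\alpha=0\}$, which depends only on fresh marks. It also keeps $\theta_P\ne0$ and replaces $\alpha$ by a phase. Finally, J2 leads from (ii) to (iv), because a phase at time $k_1-1$ has index $s\le k_1-a$. From (iii) and (iv), the next jump is principal. This proves the claim.

In all four forms, $\Delta$ is a function of $Y$ and the fresh marks, and its average over the values of $Y$ is zero.

\emph{Balance.}
The first jump occurs at $k_0=K$, and there $Y=(-1)^{z_1}$ or $Y=\res{(-1)^{z_1}z_2}$. In both cases $Y$ is uniform on its range. Later principal jumps exist only if $K=2a+1$, and they occur at times $k_0=k_1+a$. By (iii) and (iv), the new $Y$ is a constant shift modulo three of either the previous $Y$ or a mark $z_s$ with $s\le k_1-a=k_0-K+1$. By induction, every later $Y$ is uniform and depends only on marks with indices at most $k_0-K+1$. Since $b\ge2$, no $Y$ depends on its fresh marks.

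Now let the path have $k\ge K$ edges, and let $Y$ belong to its last principal jump. Suppose first that $k>K$ or that this jump leaves $V_{K-1}$. Then $Y$ depends only on marks that are not fresh and have indices at most $k-K+1$. Conditioning on the fresh marks together with the last $K-1$ marks leaves $Y$ uniform, so $\Delta$ has conditional mean zero. In the remaining case, $k=K$ and $\Delta$ is a constant vector times $Y=\res{(-1)^{z_1}z_2}$. Its conditional mean given $z_2,\dots,z_K$ is again zero.

The automata are therefore $(K-1)$-balanced. A first jump of type J3 gives $\Delta\ne0$, and Lemma~\ref{lem:realize} yields $N(a,b,d)\ge K+d$.
\end{proof}

\subsection{A pair with forbidden synchronizing words}

It remains to obtain the term $a+b$. In the next construction, the two generators share a set of states from which certain synchronizing words of $G_P$, of length $a$, are forbidden. Mixtures involving these states imitate the remaining states of $G_Q$ for $a-1$ symbols. This is one symbol short of what Lemma~\ref{lem:extreme} requires.

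\begin{proposition}[The sum of the synchronization radii]\label{prop:support}
If $2\le a\le b$, then $N(a,b,1)\ge a+b$.
\end{proposition}

\begin{proof}
\emph{States.}
Put $K=a+b-1$, so that $2\le a\le b\le K-1$. There are \emph{positions} $U_j$ and $V_j^\xi$ for $1\le j\le K-1$ and $\xi=\pm1$. A \emph{site} is a pair $s=(Z,\rho)$, where $\rho\in\{0,\pm1,\pm2\}$ and $Z$ is either some $U_j$ or some $V_j^\xi$ with $j\ge a$.

Both generators have a root $o$, the \emph{entry states} $V_j^\xi$ with $j<a$, and the \emph{shared states} $(s,h)$, where $s$ is a site and
\[
 h\in\{\pm4,\pm6,\pm7,\pm14,\pm16\}.
\]
In addition, $G_P$ has the states $(s,0)$, and $G_Q$ has the states $(s,h)$ with $h\in\{\pm1,\pm2\}$. We also write $(s,h)$ as $(Z,\rho,h)$. The tag of an entry state is $(\xi,0,0,0)$, and the tag of $(Z,\rho,h)$ is
\begin{equation}\label{eq:tag}
 (\xi,\ \rho+h,\ \rho h,\ \rho^2h),
\end{equation}
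where $\xi$ is the superscript of $Z$, or zero if $Z=U_j$. For a fixed site this is affine in $h$. Moreover, $(Z,\rho,0)$ and $(Z,0,\rho)$ have the same tag.

Define an odd function $g$ by
\[
 g(0)=0,\qquad g(1)=1,\qquad g(2)=7,\qquad g(4)=14,\qquad g(6)=16,
\]
and $g(h)=h$ for $|h|\ge7$. Define $\mu(\rho,\xi)$, odd in $\rho$, by $\mu(0,\xi)=0$ and
\[
 \mu(1,1)=6,\qquad\mu(1,-1)=-4,\qquad\mu(2,1)=4,\qquad\mu(2,-1)=0.
\]
Finally, let $\omega(\pm1)=1/6$ and $\omega(\pm2)=1/3$.

\emph{Transitions.}
The terminal symbols are $+$, $-$, and $\#$. With equal probabilities, the root emits one of the following symbols.
\begin{itemize}
 \item A private symbol for each shared state, leading to that state.
 \item The symbols $x_1^\xi$, $\xi=\pm1$, leading to $(U_1,\xi,0)$ in $G_P$ and to $(U_1,0,\xi)$ in $G_Q$.
 \item The symbols $y_1^\xi$, $\xi=\pm1$, leading to $V_1^\xi$.
\end{itemize}
Any other state, of bias $t$, emits $\pm$ with probability $(1\pm t)/4$. With the remaining probability $1/2$, it acts as follows.
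\begin{itemize}
 \item At $U_{j-1}$, for $2\le j\le K-1$, it emits $x_j$ and moves to $U_j$. The symbol $x_b$ replaces $h$ by $g(h)$. No other change is made to $\rho$ or $h$.
 \item At $U_{K-1}$, it emits $\#$ if $|h|\ge7$. Otherwise it chooses a site $s$ uniformly, emits $x_K^s$, and moves to $(s,h)$.
 \item At $V_{j-1}^\xi$, for $2\le j\le K-1$ and $j\ne a$, it emits $y_j$ and moves to $V_j^\xi$, keeping $\rho$ and $h$ if they are present.
 \item At $V_{a-1}^\xi$, it chooses $\rho\in\{\pm1,\pm2\}$ with probability $\omega(\rho)$ and emits $y_a^\rho$. It moves to $(V_a^\xi,\rho,0)$ in $G_P$ and to $(V_a^\xi,0,\rho)$ in $G_Q$.
 \item At $(V_{K-1}^\xi,\rho,h)$, it chooses a site $s$ uniformly and emits $y_K^s$. If $\mu(\rho,\xi)=0$, it moves to $(s,h)$. Otherwise it moves to $(s,\mu(\rho,\xi))$, and we say that $h$ is \emph{overwritten}.
\end{itemize}
Each of the two state sets is closed under these rules.

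\emph{Radii.}
The root and the shared states have synchronizing words of length one. An entry state $V_j^\xi$ has the synchronizing word $y_1^\xi y_2\cdots y_j$, of length less than $a$. Consider
\[
 x_b\cdots x_{K-1}x_K^s
 \qquad\text{and}\qquad
 y_a^\rho y_{a+1}\cdots y_{K-1}y_K^s,
\]
of lengths $a$ and $b$. In $G_P$, the first word is admissible exactly from the states at $U_{b-1}$ with $h=0$, because $|g(h)|\ge7$ for shared states. It therefore synchronizes $G_P$ to $(s,0)$. The second synchronizes $G_Q$ to $(s,\rho)$. These words extend to paths from the root, and every other state can emit $+$, so both graphs are strongly connected.

The set of admissible symbols distinguishes the root and determines the letter $U$ or $V$ and the index $j$ of any other state. The tag determines $\xi$. If $\rho h\ne0$, then \eqref{eq:tag} also determines $\rho$ and $h$. If $\rho h=0$, they are determined within each generator by $\rho+h$. Indeed, in $G_Q$ we must have $\rho=0$, while in $G_P$ we have $h=0$ exactly when $|\rho+h|\le2$. Thus distinct states of either generator have distinct emissions, and we have a rooted $(a,b,1)$-pair.

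\emph{Dependence on $h$.}
For an unbroken word $v$ and $h\in\{0,\pm1,\pm2,\pm4,\pm6\}$, let $F_{s,h}(v)$ be the probability of $v$ from $(s,h)$. The rules that define it are the same in both generators. Put $\iota(h)=\one\{|h|\le1\}$. We claim that $h\mapsto F_{s,h}(v)$ is a linear combination of
\begin{equation}\label{eq:basis}
 1,\qquad h,\qquad g(h),\qquad\iota(h),\qquad h\,\iota(h),
\end{equation}
and of the first three functions alone if $|v|\le a-1$.

To see this, note that the sites visited along $v$ do not depend on $h$. Neither does the time of the first overwriting, and after that time no emission depends on $h$. Before it, the last coordinate equals $h$ until the first $x_b$ and equals $g(h)$ afterwards. Only two kinds of emission factor can therefore depend on $h$. A final sign contributes an affine function of $h$ or of $g(h)$. A symbol $x_K^{s'}$ or $\#$ occurring after $x_b$ contributes a constant multiple of $\iota(h)$ or $1-\iota(h)$, respectively. Factors of the second kind require $|v|\ge K-b+1=a$. Since $\#$ ends the word, $\iota^2=\iota$, and $g\iota=h\iota$, the claim follows.

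We obtain three identities, in which $\xi$ ranges over $\pm1$ and $\rho$ over $\pm1,\pm2$:
\begin{align}
 \tfrac12\sum_\xi F_{s,\xi}(v)&=F_{s,0}(v),\label{eq:one}\\
 \tfrac12\sum_\xi F_{s,\mu(\rho,\xi)}(v)&=F_{s,\rho}(v)\qquad\text{if }|v|\le a-1,\label{eq:two}\\
 \tfrac12\sum_{\rho,\xi}\omega(\rho)F_{s,\mu(\rho,\xi)}(v)&=\sum_\rho\omega(\rho)F_{s,\rho}(v).\label{eq:three}
\end{align}
Identity \eqref{eq:one} holds because all functions in \eqref{eq:basis} are affine on $\{-1,0,1\}$. For \eqref{eq:two}, oddness reduces the check to
\[
 \frac{6-4}2=1,\qquad\frac{g(6)-g(4)}2=g(1),\qquad
 \frac{4+0}2=2,\qquad\frac{g(4)+g(0)}2=g(2).
\]
This also verifies \eqref{eq:three} for the first three functions in \eqref{eq:basis}. For $\iota$, both sides of \eqref{eq:three} equal $1/3$. For $h\iota$, both sides vanish.

\emph{Block laws.}
The root morphs agree on unbroken words beginning with a private symbol. Along either track from the root, corresponding states of the two generators have equal tags and equal emissions. Hence the root morphs also agree on all unbroken words of length at most $K$. Any remaining unbroken word that is admissible from either root has one of two forms, with $v$ unbroken, and
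\begin{align*}
 (p_o-q_o)\bigl(x_1^\xi x_2\cdots x_K^s\,v\bigr)
 &=C\bigl(F_{s,0}(v)-F_{s,\xi}(v)\bigr),\\
 (p_o-q_o)\bigl(y_1^\xi\cdots y_a^\rho\cdots y_K^s\,v\bigr)
 &=C'\omega(\rho)\bigl(F_{s,\mu(\rho,\xi)}(v)-F_{s,\rho}(v)\bigr).
\end{align*}
The positive constants $C$ and $C'$ do not depend on $\xi,\rho,s$, or $v$.

Suppose that such a word contributes to $W_P(k,w)-W_Q(k,w)$, where $|w|\le K$. Then $K+|v|=k+|w|$, so $1\le|v|\le k$. In particular, the first symbol lies outside the window $w$, and $\xi$ is summed over. Words of the first form cancel by \eqref{eq:one}. Words of the second form cancel by \eqref{eq:two} if $k\le a-1$. If $k\ge a$, then $\rho$ is summed over as well, and they cancel by \eqref{eq:three}. Lemma~\ref{lem:windows} gives $P_K=Q_K$.

Finally, $(s,0)$ and $(s,1)$ have different tags, so $F_{s,0}(+)\ne F_{s,1}(+)$. Thus $p_o\ne q_o$ and $P\ne Q$, which proves $N(a,b,1)\ge K+1$.
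\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
For $a=b$, Proposition~\ref{prop:tracks} gives $N(a,a,d)\ge2a+d$. For $a<b$, monotonicity and Propositions~\ref{prop:memory} and~\ref{prop:tracks} give
\[
 N(a,b,d)\ge N(1,b,d)\ge b+d,\qquad
 N(a,b,d)\ge N(a,a+1,d)\ge2a+d+1.
\]
If $a\ge2$, Proposition~\ref{prop:support} gives $N(a,b,d)\ge N(a,b,1)\ge a+b$. If $a=1$, this bound follows from $a+b\le b+d$.

Each construction has $O(a+b)$ vertices or positions, a bounded number of states at each, and a bounded number of distinct tags. The skeletons have $O(a+b)$ edges, and Lemma~\ref{lem:realize} adds $O(d)$ states and symbols. The last construction has $O(a+b)$ symbols. This proves the bound on the size of the pairs.
\end{proof}

\section{Discussion and future research}\label{sec:discussion}

Theorem~\ref{thm:main} gives the best horizon that depends only on $a$, $b$, and $d$. For $a<b$, its three terms correspond to the three steps of the upper bound. At length $b+d$, the short words that synchronize $G_P$ to extreme morphs also synchronize $G_Q$. At length $a+b$, each short synchronizing word of $G_P$ is admissible from a state with an extreme morph. At length $2a+d+1$, the resulting common words determine the successors. Section~\ref{sec:lower} shows that each of these lengths is necessary.

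\paragraph{Fixed alphabets.}
The upper bound holds over every finite alphabet, whereas the extremal pairs use alphabets that grow with the radii. Some growth is unavoidable. If $a=1$, then $G_P$ has at most $|\X|+1$ states and hence separation radius at most $|\X|$ \cite[Proposition~3.4]{W1}. Proposition~\ref{prop:transfer} then gives the horizon $b+|\X|+1$, which is below $b+d$ for large $d$. We do not determine the optimal horizon over a prescribed alphabet, such as the binary one.

\paragraph{Unequal separation radii.}
Write $d_P$ and $d_Q$ for positive bounds on the two separation radii. Proposition~\ref{prop:transfer} and Theorem~\ref{thm:main} give the sufficient horizon $\min\{a+b+d_P,\ n_*(a,b,d_Q)\}$. Our examples show that it is optimal whenever $d_P\ge d_Q$. Its optimality for all $d_P<d_Q$ remains open.

\paragraph{Stability.}
The proof of Lemma~\ref{lem:extreme} uses exact equality of two polytopes. A quantitative version would have to control the distance from each extreme morph to the convex hull of the others. Such an estimate could bring the explicit reconstruction bounds of \cite{W2} to the shorter horizons obtained here.

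\end{document}
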